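\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\setX}{\mathsf{X}}
\newcommand{\setA}{\mathsf{A}}
\newcommand{\setC}{\mathsf{C}}
\newcommand{\scrP}{\mathcal{P}}
\newcommand{\ce}{\mathtt{e}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
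\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\gap}{\mathsf{Gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{How much can a schedule accelerate\\ the conditional gradient homotopy method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional gradient homotopy method of Dvurechensky, Iommazzo, Shtern and Staudigl applies Frank--Wolfe steps to a barrier problem with an increasing parameter. We ask what can be gained on a fixed instance by choosing the schedule of this parameter optimally. We consider a linear objective and linear inequalities that admit a strictly positive multiplier. If the dual function has growth of order $q\in(1,\infty]$, a new schedule reaches accuracy $\eps$ in $O(\eps^{-(2-1/q)})$ steps. Under two nondegeneracy conditions we prove a matching lower bound. It covers all nondecreasing schedules for the analytic step size, and also line search when the parameter stays below a constant times the inverse of the current error. Under the same conditions, no infinite run has error $o(k^{-1/2})$, so the gain requires fixing $\eps$ in advance. For the MaxCut relaxation with the natural bound $\tr\bX\leq n$, the original method needs $\Theta(\eps^{-2})$ steps on every graph without isolated vertices whose relaxation is not exact. With any looser trace bound, the new schedule needs only $O(\eps^{-3/2})$ steps. On an explicit family of graphs, both exponents are optimal among the schedules above. All constants depend on the instance.
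\end{abstract}

\section{Introduction}

We study the convex optimization problem
\begin{equation}\label{eq:P}\tag{P}
\Opt:=\min_x g(x)\quad\text{s.t. } x\in\setX,\ \scrP(x)\in\R^m_+ ,
\end{equation}
where $g$ and $\scrP$ are affine and the compact convex set $\setX$ is accessed through a linear minimization oracle (LMO). Dvurechensky, Iommazzo, Shtern and Staudigl \cite{DISS} solve \eqref{eq:P}, and its extension to general cones and convex objectives, by conditional gradient steps on the potential
\begin{equation}\label{eq:V}
V_t(x):=g(x)+\frac1tF(x),\qquad F(x):=-\sum_{i=1}^m\log\scrP_i(x).
\end{equation}
They solve each subproblem to an accuracy proportional to $1/t$ and then multiply $t$ by a constant. All iterates are feasible, and the stated complexity is $\tilde O(\eps^{-2})$. All three families of test problems in \cite{DISS} have the form \eqref{eq:P}. The following one is our main example.

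\begin{example}[MaxCut]
Given a symmetric $n\times n$ matrix $\bC$ with positive diagonal, consider
\begin{equation}\label{eq:MC}\tag{MC$_\rho$}
\min\,-\inner{\bC,\bX}\quad\text{s.t. }\bX\in\setX_\rho:=\{\bX\succeq0\mid\tr\bX\leq\rho\},\quad 1-X_{ii}\geq0\ \ (1\leq i\leq n).
\end{equation}
If $\bC$ is a quarter of the Laplacian of a graph without isolated vertices, this is the semidefinite relaxation of MaxCut \cite{GW}. Every $\rho\geq n$ gives the same feasible set, and the LMO is an eigenvector computation. The choice in \cite{DISS} is $\rho=n$.
\end{example}

The authors of \cite{DISS} identify the design of the schedule as a central difficulty. We ask whether the exponent $2$ is caused by their schedule, and what the best schedule can achieve.

\paragraph{Our approach}
We split the error as $g-\Opt=h+\ell$, where $h$ is the suboptimality in the Lagrangian and $\ell$ is a weighted sum of slacks. The two parts have different costs. Near the central path, $\ell$ has order $1/t$, so a very short movement can halve it. In contrast, $h$ is affine and nonnegative on all of $\setX$, so halving it requires step sizes whose sum is of order one. Since the steps shrink as $t$ grows, it pays to reduce $h$ to its final value while $t$ is still small, and afterwards to raise $t$ gently. The lower bound shows that this strategy cannot be improved. Its main ingredient is a bound on the sum of the step sizes that is uniform over schedules.

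\paragraph{Comparison to the literature}
The analytic step size comes from the work on self-concordant functions in \cite{DOSSS,ZF}. Classical lower bounds for LMO-based methods \cite{Jaggi,Lan,KY} use instances whose size grows with the number of iterations, and so do not determine the rate on a fixed problem. The closest predecessors of our lower bounds are due to Canon and Cullum \cite{CC} and Wolfe \cite{Wolfe}. They showed that Frank--Wolfe steps approach a solution inside a face slowly, and we borrow their idea of comparing the error with the product $\prod_k(1-\alpha_k)$. Their results, like the recent ones for strongly convex sets in \cite{Halbey}, concern one fixed smooth objective. Here the objective can change at every step, with full knowledge of the instance.

For the quadratic penalty homotopy of \cite{YFLC}, the rate $k^{-1/2}$ was observed numerically on MaxCut in \cite{YFC}. We are not aware of an earlier lower bound on a fixed instance for either homotopy. Error bounds have been used to accelerate smoothing homotopies \cite{XYLY} and restarted Frank--Wolfe methods \cite{KAP}. Separations between schedules with and without a known horizon occur for stochastic and deterministic gradient descent \cite{JNN,TFZH}. Our lower bounds concern the homotopy method and are not oracle lower bounds. In particular, for diagonally dominant costs, a different reformulation of MaxCut can be solved with $O(n/\eps)$ eigenvector computations \cite{PGS}.

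\paragraph{Main Results}
We assume throughout that \eqref{eq:P} has a strictly feasible point and a strictly positive optimal multiplier. We call a run \emph{paced} if $t\,(g(x)-\Opt)$ stays bounded, as it does under the schedule of \cite{DISS}. Our lower bounds concern nondecreasing schedules, with either the analytic step size or, for paced runs, line search.
\begin{itemize}
\item If the dual function has growth of order $q\in(1,\infty]$, an explicit schedule needs $O(\eps^{-(2-1/q)})$ LMO calls (Theorem \ref{th:upper}).
\item Under two nondegeneracy conditions, $\Omega(\eps^{-(2-1/q)})$ steps are necessary (Theorem \ref{th:lower}), and no infinite run has error $o(k^{-1/2})$ (Theorem \ref{th:anytime}). Every exponent in $(1,2]$ occurs for a problem in three variables.
\item For \eqref{eq:MC} with $\rho=n$, the schedule of \cite{DISS} needs $\Theta(\eps^{-2})$ steps whenever there is no rank-one solution. For every $\rho>n$, the new schedule needs $O(\eps^{-3/2})$ steps, without any nondegeneracy assumption. Both exponents are optimal on an explicit family of graphs, and for almost every $\bC$ whose solution has rank $r\geq2$ with $(r+1)(r+2)/2\leq n$ (Theorem \ref{th:maxcut}).
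\end{itemize}
On these instances, loosening a redundant constraint strictly improves the best possible exponent.

\paragraph{Organization of the paper}
Section \ref{sec:prelim} collects the assumptions and basic estimates. Section \ref{sec:algo} presents the new schedule, and Section \ref{sec:lower} states the lower bounds. The proofs are in Section \ref{sec:analysis}. Section \ref{sec:sdp} treats the MaxCut relaxation.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\1$ for the all-ones vector and $\circ$ for the entrywise product. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, the starting point, and the constant $\kappa$ of Definition \ref{def:run}. They never depend on $\eps$ or otherwise on the run. The exponents $q\in(1,\infty]$ and $p\in[1,\infty)$ are related by $1/p+1/q=1$.

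\subsection{The Optimization Problem}

For $y\in\R^m_+$, let
\[
L(x,y):=g(x)-\inner{y,\scrP(x)},\qquad D(y):=\Opt-\min_{x\in\setX}L(x,y).
\]
The function $D$ is convex, continuous and nonnegative. Its zeros are the dual solutions. An \emph{$\eps$-solution} is a feasible point with $g(x)-\Opt\leq\eps$. The next three assumptions are always in force.

\begin{assumption}
The starting point $x^0$ lies in $\setC:=\{x\in\setX\mid\scrP(x)>0\}$.
\end{assumption}
\begin{assumption}
The LMO is exact and its answers lie in a closed set $\setA\subseteq\setX$ of \emph{atoms}. Ties between atoms are broken arbitrarily.
\end{assumption}
\begin{assumption}\label{ass:pos}
There is a dual solution $y^*$ with positive entries.
\end{assumption}

Fix such a $y^*$, and define on $\setX$
\[
u(x):=y^*\circ\scrP(x),\quad \ell(x):=\inner{\1,u(x)},\quad h(x):=L(x,y^*)-\Opt,\quad R(x):=h(x)+\norm{u(x)}_1 .
\]
The function $h$ is affine and nonnegative on $\setX$. At feasible points, $R=h+\ell=g-\Opt$. The zeros of $R$ in $\setX$ are exactly the solutions of \eqref{eq:P}. Replacing $\scrP$ by $u$ changes $F$ only by a constant. Until Section \ref{sec:sdp} we therefore assume that $\scrP=u$ and $y^*=\1$.

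The growth condition on the dual function is the following.
\begin{description}
\item[$(\mathrm G_q)$] For $q<\infty$: $D(y)\geq c\norm{y-y^*}^q$ in a neighborhood of $y^*$. For $q=\infty$ nothing is required.
\end{description}

\subsection{Multiplier Estimates}

Let $x\in\setC$ and $t\geq1$. Define the scaled slack $v$ and the multiplier estimate $y$ by
\[
v_i:=t\,u_i(x),\qquad y_i:=1/v_i .
\]
The gradient of $V_t$ at $x$ is the gradient of $L(\cdot,y)$. Hence an \emph{oracle answer at $(x,t)$} is an atom $s$ that minimizes $L(\cdot,y)$ over $\setX$. The Frank--Wolfe gap and the local length of the search direction are
\[
\gap_t(x):=L(x,y)-L(s,y),\qquad \ce:=F''(x)[s-x,s-x]^{1/2}=t\,\norm{y\circ(u(s)-u(x))}.
\]
We also use
\[
B_t(x):=\sum_{i=1}^m(v_i-1-\log v_i),\qquad E_t(x):=h(x)+\frac1tB_t(x).
\]
Both are nonnegative, and $V_t-E_t$ does not depend on $x$. A bound on $B_t(x)$ confines $v$ to a compact subset of the open orthant. By Taylor's theorem, on each such set
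\begin{equation}\label{eq:compare}
B_t(x),\quad\norm{v-\1}^2,\quad\norm{y-\1}^2\qquad\text{are within constant factors of each other.}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in\setC$, $t\geq1$ and $G=\gap_t(x)$.
\begin{enumerate}
\item[(i)] $G=R(x)+D(y)-m/t=h(x)+D(y)+(\inner{\1,v}-m)/t$.
\item[(ii)] $\norm{y}\leq C(1+G)$ and $\ce\leq Ct(1+G)$.
\item[(iii)] $tR(x)\leq2tE_t(x)+2m$. If $tG\leq a$, then $tE_t(x)$ is bounded in terms of $a$ and the instance.
\item[(iv)] If $(\mathrm G_q)$ holds with $q<\infty$, then $\min\{B_t(x),1\}^{q/2}\leq C(G+t^{-p})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\inner{y,u(x)}=m/t$. For (ii), use
\[
G\geq L(x,y)-L(x^0,y)\geq\inner{y,u(x^0)}-C,
\]
together with $u(x^0)>0$ and the boundedness of $u$ on $\setX$.

The first claim in (iii) follows from $v_i\leq2(v_i-1-\log v_i)+2$. If $tG\leq a$, then (i) gives $th(x)+\inner{\1,v}\leq m+a$, and (ii) bounds each $v_i$ away from zero. This proves the second claim.

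For (iv), put $b=\min\{B_t(x),1\}^{1/2}$. By $(\mathrm G_q)$ and convexity, $D$ is bounded away from zero outside any neighborhood of $\1$. With \eqref{eq:compare}, this gives $D(y)\geq cb^q$. We also have $m-\inner{\1,v}\leq Cb$, by \eqref{eq:compare} if $b<1$ and trivially if $b=1$. Thus (i) yields $cb^q\leq G+Cb/t$, and Young's inequality finishes the proof.
\end{proof}

\begin{remark}
We use (ii) in place of the bound $\ce\leq m+tG+t\Omega_g$ in \cite[Lemma 5.1]{DISS}, where $\Omega_g$ is the variation of $g$ on $\setX$. That bound can fail when the oracle answer is infeasible. For $\setX=[-a,a]$, $\scrP(x)=(1-x,1+x)$, $g=0$, $x=0$ and $s=a$, it reads $\sqrt2a\leq2$. None of our proofs relies on the estimates of \cite{DISS}.
\end{remark}

\section{Algorithm}\label{sec:algo}

\subsection{Runs of the Method}

Suppose that $G=\gap_t(x)>0$, and let $s$ be an oracle answer. A \emph{step} replaces $x$ by $x^+=x+\alpha(s-x)$, using one of the two rules in \cite{DISS}. An \emph{analytic step} takes
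\begin{equation}\label{eq:alpha}
\alpha=\bar\alpha:=\min\Big\{1,\frac{tG}{\ce(\ce+tG)}\Big\},
\end{equation}
with $\bar\alpha=1$ if $\ce=0$. A \emph{line-search step} minimizes $V_t(x^+)$ over those $\alpha\in[0,1]$ for which $x^+\in\setC$. Both rules keep the iterate in $\setC$ and decrease $V_t$; see Lemma \ref{lem:step}.

\begin{definition}\label{def:run}
A \emph{run} consists of parameters $1\leq t_0\leq t_1\leq\cdots$ and points $x^0,x^1,\ldots$, where $x^{k+1}$ arises from $x^k$ by a step with parameter $t_k$. It may be finite or infinite. It is \emph{analytic} if all its steps are analytic. It is \emph{$\kappa$-paced} if every step satisfies
\[
t_k\max\{R(x^k),R(x^{k+1})\}\leq\kappa .
\]
\end{definition}

The parameters may depend in any way on the instance, on $\eps$ and on earlier iterates. Replacing $g$ by $ag$ and $t$ by $t/a$ leaves the iterates unchanged, so any fixed initial parameter can be normalized to $1$.

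The method of \cite{DISS} works in \emph{stages}. A stage with parameter $t$ and tolerance $\eta$ takes steps until $\gap_t(x)\leq\eta$. Their schedule keeps $t\eta$ constant and multiplies $t$ by a constant after each stage. It is therefore covered by the following observation.

\begin{proposition}\label{prop:paced}
Suppose that the first stage has $t=1$, that all stages have $t\eta\leq a$, and that each update multiplies $t$ by a factor in $[1,a]$. With either step rule, the run is $\kappa$-paced for some $\kappa$ depending only on $a$, the instance and $x^0$.
\end{proposition}
\begin{proof}
At the end of a stage, $tE_t=th+B_t$ is bounded by Lemma \ref{lem:basic}(iii). The update multiplies $th$ and $v$ by a factor in $[1,a]$, so $tE_t$ is also bounded at the start of the next stage. It decreases within each stage. Now use $tR\leq2tE_t+2m$.
\end{proof}

\subsection{Updating the Homotopy Parameter}

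For $\eps\in(0,1)$, set
\begin{equation}\label{eq:schedule}
T:=\eps^{-1/p},\qquad \eta(t):=\max\Big\{t^{-p},\ \frac{\eps t}{T}\Big\},\qquad\beta(t):=\eta(t)^{1/q}.
\end{equation}

\begin{algorithm}[ht]
\caption{Homotopy with target accuracy $\eps$ and exponent $q$}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $x=x^0$, $t=1$.
\While{$t\leq1/\eps$}
\State Take steps with parameter $t$ until $\gap_t(x)\leq\eta(t)$.
\State Replace $t$ by $(1+\beta(t))\,t$.
\EndWhile
\State \textbf{Return} $x$.
\end{algorithmic}
\end{algorithm}

For $q=\infty$ we have $\eta(t)=1/t$ and $t$ doubles, which is a schedule of the type used in \cite{DISS}. For $q<\infty$ the tolerance is not monotone. It decreases to $\eps$ at $t=T$ and then \emph{increases} again.

\begin{theorem}\label{th:upper}
Assume $(\mathrm G_q)$ with $q\in(1,\infty]$. For all sufficiently small $\eps$ and either step rule, Algorithm \ref{alg} returns a $C\eps$-solution after at most $C\eps^{-(2-1/q)}$ LMO calls. Its run is $\kappa$-paced with $\kappa$ independent of $\eps$.
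\end{theorem}

Rescaling $\eps$ gives an $\eps$-solution with the same order of complexity.

\section{Lower Bounds}\label{sec:lower}

A lower bound has to exclude instances on which the oracle supplies a shortcut. Our first condition excludes optimal atoms, and comes in two strengths.
\begin{description}
\item[$(\mathrm N)$] No atom solves \eqref{eq:P}.
\item[$(\mathrm N^+)$] If $y$ is a dual solution and the atom $s$ minimizes $L(\cdot,y)$ over $\setX$, then $y\circ\scrP(s)\neq0$.
\end{description}
Condition $(\mathrm N^+)$ implies $(\mathrm N)$. The two are equivalent when all dual solutions are positive, and in particular under $(\mathrm G_q)$ with $q<\infty$.

\begin{definition}
Fix $\kappa>0$. A run is \emph{admissible} if it is $\kappa$-paced and $(\mathrm N)$ holds, or if it is analytic and $(\mathrm N^+)$ holds.
\end{definition}

The second condition prevents the method from sliding to a solution inside the face $\{h=0\}$ of $\setX$.
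\begin{description}
\item[$(\mathrm T_p)$] There is $c>0$ such that, for all $x\in\setC$, $t\geq1$ and oracle answers $s$ at $(x,t)$,
\[
\max\big\{h(x)/\ell(x)^p,\ h(s),\ \ell(s)\big\}\geq c .
\]
\end{description}
It holds, for instance, if $h\geq c\,\ell^p$ on $\setC$. We need the weaker form above for \eqref{eq:MC} with $\rho>n$, where scaled-down copies of a solution have $h=0$.

\begin{theorem}\label{th:lower}
Assume $(\mathrm G_q)$ and $(\mathrm T_p)$, where $q\in(1,\infty]$ and $1/p+1/q=1$. There are $c,\eps_0>0$ such that the following holds for $\eps\leq\eps_0$. If the iterate $x^N$ of an admissible run is an $\eps$-solution, then
\[
N\geq c\,\eps^{-(2-1/q)}.
\]
\end{theorem}

Algorithm \ref{alg} uses $\eps$ to locate the turning point $T$. Some dependence on $\eps$ is necessary for any improvement over the exponent $2$.

\begin{theorem}\label{th:anytime}
Assume $(\mathrm T_p)$ for some $p\geq1$. There is $c>0$ such that every infinite admissible run satisfies
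\[
\limsup_{k\to\infty}\sqrt k\,\big(g(x^k)-\Opt\big)\geq c .
\]
\end{theorem}

\begin{example}[Every exponent occurs]
For $p\in[1,\infty)$, let
\[
\setX=\{(a,b,z)\in\R^3\mid\abs a\leq1,\ \abs b^p\leq z\leq1\},\qquad g=z+2b,\qquad\scrP=(b+a,\ b-a).
\]
Take as atoms the points of $\setX$ with $\abs a=1$, and let $x^0=(0,\frac12,1)$. Then $\Opt=0$, $y^*=\1$, $h=z$ and $\ell=2b$, so $(\mathrm T_p)$ holds. Moreover,
\[
D(y)=\abs{y_1-y_2}+\max_{\abs b\leq1}\big\{(y_1+y_2-2)b-\abs b^p\big\}.
\]
If $p>1$, the maximum equals $(p-1)\abs{(y_1+y_2-2)/p}^q$ near $\1$, which gives $(\mathrm G_q)$. If $p=1$, the dual solutions are $y_1=y_2\in[\frac12,\frac32]$. In both cases all dual solutions are positive. Since $\scrP$ does not vanish at any atom, $(\mathrm N^+)$ holds. The best admissible run therefore takes $\Theta(\eps^{-1-1/p})$ steps.
\end{example}

\section{Complexity Analysis}\label{sec:analysis}

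\subsection{Analysis of a single step}

Write $\delta:=V_t(x)-V_t(x^+)=E_t(x)-E_t(x^+)$ for the decrease in one step.

\begin{lemma}\label{lem:step}
For either step rule, $x^+\in\setC$ and
\begin{enumerate}
\item[(i)] $\delta\geq\bar\alpha G/2\geq c\min\{G,1\}^2/t$;
\item[(ii)] if $\ce\geq2tG$, then $\alpha\leq2tG/\ce^2$ and $\delta\geq\alpha G/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\theta)=tV_t(x+\theta(s-x))$ and $a_i=(u_i(s)-u_i(x))/u_i(x)$. Then $\norm a=\ce$, and $\bar\alpha\ce<1$ shows that the analytic step stays in $\setC$. We have $\varphi'(0)=-tG$ and $\varphi''(\theta)=\sum_ia_i^2/(1+\theta a_i)^2$. Integration gives the usual self-concordance bounds
\begin{equation}\label{eq:derivative}
-tG+\frac{\theta\ce^2}{1+\theta\ce}\ \leq\ \varphi'(\theta)\ \leq\ -tG+\frac{\theta\ce^2}{1-\theta\ce}.
\end{equation}
The left one holds for all $\theta\geq0$ in the domain of $\varphi$, and the right one when also $\theta\ce<1$.

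The right-hand side is convex in $\theta$ and nonpositive at $\bar\alpha$. Hence $\varphi'(\theta)\leq-tG(1-\theta/\bar\alpha)$ on $[0,\bar\alpha]$, and the analytic step has $\delta\geq\bar\alpha G/2$. Line search does at least as well. Lemma \ref{lem:basic}(ii) gives $\bar\alpha\geq cG/(t(1+G)^2)$, which proves (i).

Both rules satisfy $\varphi'(\alpha)\leq0$. The left inequality in \eqref{eq:derivative} then gives $\alpha\ce(\ce-tG)\leq tG$. If $\ce\geq2tG$, it follows that $\alpha\leq2tG/\ce^2$. In this case also $\bar\alpha\geq\min\{1,2tG/(3\ce^2)\}\geq\alpha/3$, and (ii) follows from (i).
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

For $1\leq t\leq1/\eps$, the quantities $\eta=\eta(t)$ and $\beta=\beta(t)$ satisfy
\begin{equation}\label{eq:etabeta}
\eps\leq\eta\leq1,\qquad t^{-p}\leq\eta,\qquad\beta\leq1,\qquad\beta/t\leq\eta^{1/q+1/p}=\eta .
\end{equation}

\paragraph{The end of a stage}
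We claim that $B_t\leq C\beta^2$ when a stage ends. If $q=\infty$, then $t\eta=1$ and $\beta=1$, and Lemma \ref{lem:basic}(iii) applies. If $q<\infty$, Lemma \ref{lem:basic}(iv) gives $\min\{B_t,1\}\leq C\beta^2$. This proves the claim unless $B_t>1$, in which case $\beta\geq c$ and $\eta\geq c$. Since $\eps t/T\leq\eps^{1/p}$, for small $\eps$ we must then have $\eta=t^{-p}$. Thus $t\eta\leq1$, and Lemma \ref{lem:basic}(iii) bounds $B_t$ by a constant. The claim follows because $\beta\geq c$.

By \eqref{eq:compare}, $\abs{\inner{\1,v}-m}\leq C\beta$. Lemma \ref{lem:basic}(i) and \eqref{eq:etabeta} now give $h\leq\eta+C\beta/t\leq C\eta$. Therefore
\begin{equation}\label{eq:endstage}
E_t\leq C\eta(t)\quad\text{at the end of each stage.}
\end{equation}
The subsequent update changes $B$ by
\[
B_{(1+\beta)t}-B_t=\beta\inner{\1,v}-m\log(1+\beta)\leq\beta\abs{\inner{\1,v}-m}+m\beta^2/2\leq C\beta^2 .
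\]
So it increases $E$ by at most $C\beta^2/t$.

\paragraph{A bound on the potential}
Group the stages into blocks $t\in[\tau,2\tau)$, where $\tau=1,2,4,\ldots$. Within a block, $\eta$ and $\beta$ vary by bounded factors. The values of $\beta$ in a block sum to at most $3$, since each update adds at least $\beta\tau$ to $t$ and the last one ends below $4\tau$. Hence the updates of one block increase $E$ in total by at most
\begin{equation}\label{eq:inject}
C\,\frac{\beta(\tau)}{\tau}=
\begin{cases}
C\tau^{-p},&\tau\leq T,\\
C\eps\,(T/\tau)^{1/p},&\tau>T.
\end{cases}
\end{equation}
By \eqref{eq:endstage}, we have $E_t\leq Ct^{-p}$ at the start of each stage up to and including the first one with $t>T$. By \eqref{eq:inject}, all later updates together add at most $C\eps$. Since steps decrease $E$,
\begin{equation}\label{eq:Ebound}
E_t\leq C\max\{t^{-p},\eps\}\quad\text{throughout every stage.}
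\end{equation}
In particular $tE_t\leq C$, and so $tR\leq C$ by Lemma \ref{lem:basic}(iii). The run is therefore paced. The last stage has $t>1/(2\eps)$, so the output satisfies $R\leq C\eps$.

\paragraph{Counting the oracle calls}
By Lemma \ref{lem:step}(i), every step in block $\tau$ decreases $E$ by at least $c\eta(\tau)^2/\tau$. By \eqref{eq:inject} and \eqref{eq:Ebound}, the number of steps in the block is at most
\[
\frac{C\tau\max\{\tau^{-p},\eps\}}{\eta(\tau)^2}=
\begin{cases}
C\tau^{p+1},&\tau\leq T,\\
CT^{p+1}\,(T/\tau),&\tau>T.
\end{cases}
\]
These bounds sum to at most $CT^{p+1}=C\eps^{-(2-1/q)}$. Each stage makes one more LMO call for its final test. As $\beta\geq\eps^{1/q}$, there are at most $3\eps^{-1/q}(1+\log_2(1/\eps))$ stages, which is of lower order. \qed

\begin{remark}\label{rem:original}
The same count applies to the schedule of \cite{DISS}. By the proof of Proposition \ref{prop:paced}, each stage starts with $E_t\leq C/t$. Each of its steps gains at least $c/t^3$, so it takes at most $Ct^2$ steps. The total is $O(\eps^{-2})$.
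\end{remark}

\subsection{The sum of the step sizes}

From now on the run is admissible. We write $G_k,\ce_k,\alpha_k,\delta_k,s^k,y^k$ for the quantities of step $k$.

\begin{lemma}\label{lem:admissible}
There are $c_0,c_1\in(0,1]$ such that every admissible run has the following properties.
\begin{enumerate}
\item[(i)] $\delta_k\geq c_1\alpha_k\min\{G_k,1\}$ for all $k$, and $\sum_k\delta_k\leq C$.
\item[(ii)] If $R(x^k)\leq c_0$ and $G_k\leq c_0$, then $\norm{y^k}\leq C$, $1/t_k\leq CR(x^k)$ and $\alpha_k\leq CG_k/t_k$.
\item[(iii)] If $R(x^{k+1})\leq c_0$, then $h(x^{k+1})\geq\exp(-C\alpha_k)\,h(x^k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $(\mathrm N)$ and compactness, $\gamma:=\min_{s\in\setA}R(s)>0$.

(i) Lemma \ref{lem:step} gives the first claim for analytic steps and for steps with $\ce_k\geq2t_kG_k$. In the remaining case the run is paced and $\bar\alpha_k\geq\min\{1,1/(6t_kG_k)\}$. Thus $\delta_k\geq\min\{G_k/2,1/(12t_k)\}$. Applying the affine maps $h$ and $u$ to $x^{k+1}=(1-\alpha_k)x^k+\alpha_ks^k$ gives
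\[
\alpha_k\gamma\leq\alpha_kR(s^k)\leq R(x^{k+1})+R(x^k)\leq2\kappa/t_k ,
\]
and the first claim follows.

For the second claim, choose $U$ with $u_i\leq U$ on $\setX$ for all $i$, and define
\begin{equation}\label{eq:Phi}
\Phi^U_t(x):=R(x)+\frac1t\sum_{i=1}^m\log\frac{U}{u_i(x)}.
\end{equation}
This function is nonnegative and nonincreasing in $t$, and step $k$ decreases it by $\delta_k$. Hence $\sum_k\delta_k\leq\Phi^U_1(x^0)$.

(ii) Lemma \ref{lem:basic}(ii) gives $\norm{y^k}\leq C$, and hence $1/t_k=y^k_1u_1(x^k)\leq CR(x^k)$. We claim that $\ce_k\geq ct_k$ if $c_0$ is small enough. Otherwise there is a sequence of steps, possibly from different admissible runs, along which $R(x)\to0$, $G\to0$ and $\ce/t\to0$. Then $t\to\infty$ and $u(x)\to0$, and $D(y)\to0$ by Lemma \ref{lem:basic}(i). Along a subsequence, $(y,s)\to(\hat y,\hat s)$. Here $\hat y$ is a dual solution, the atom $\hat s$ minimizes $L(\cdot,\hat y)$, and $\hat y\circ u(\hat s)=0$.

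This is impossible under $(\mathrm N^+)$. If $(\mathrm N^+)$ fails, all admissible runs are paced, so $\hat y\geq\1/\kappa$. Then $u(\hat s)=0$ and $g(\hat s)=L(\hat s,\hat y)=\Opt$, contrary to $(\mathrm N)$. This proves the claim. After decreasing $c_0$ we have $\ce_k\geq2t_kG_k$, and Lemma \ref{lem:step}(ii) gives $\alpha_k\leq CG_k/t_k$.

(iii) Take $c_0\leq\gamma/2$. Since $R$ is Lipschitz and $s^k-x^{k+1}=(1-\alpha_k)(s^k-x^k)$, we have $\gamma/2\leq C(1-\alpha_k)$. Thus $\alpha_k$ is bounded away from $1$, and $1-\alpha_k\geq\exp(-C\alpha_k)$. Finally, $h(s^k)\geq0$ implies $h(x^{k+1})\geq(1-\alpha_k)h(x^k)$.
\end{proof}

The next proposition is the core of the lower bounds. A schedule can enlarge the gap, and thereby the step size, by increasing $t$. Part (ii) shows that the total step length obtainable in this way is bounded.

\begin{proposition}\label{prop:travel}
There is $\mu_0>0$ such that the following holds for $0<\mu\leq\mu_0$. Let $J=\{j,\ldots,j'-1\}$ be consecutive steps of an admissible run with $R(x^k)\leq\mu$ for $j\leq k\leq j'$.
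\begin{enumerate}
\item[(i)] We have $\sum_{k\in J}\alpha_k\leq C\big(\sum_{k\in J}\delta_k+\mu\sqrt{\abs J}\big)$.
\item[(ii)] If $(\mathrm G_q)$ holds and $h(x^k)\leq\mu^p$ for all $k\in J$, then $\sum_{k\in J}\alpha_k\leq C\big(1+\mu^{p+1}\abs J\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\mu_0\leq c_0$. Call a step \emph{large} if $G_k>c_0$. By Lemma \ref{lem:admissible}(i), the large steps contribute at most $C\sum_{k\in J}\delta_k\leq C$ to the sum. If all steps are large, we are done. Otherwise let $k_0$ be the first step in $J$ that is not large, and consider only the steps of $J$ from $k_0$ on. By Lemma \ref{lem:admissible}(ii) and monotonicity of the schedule,
\begin{equation}\label{eq:tlarge}
1/t_k\leq C\mu\quad\text{for all these steps},\qquad \alpha_k\leq C\mu G_k\quad\text{for those that are not large}.
\end{equation}

(i) Use the function \eqref{eq:Phi} with $U=\mu$. At the iterates under consideration it is again nonnegative and nonincreasing in $t$. Since $\log a\leq a$, its value at $(x^{k_0},t_{k_0})$ is at most $\mu+\mu\inner{\1,y^{k_0}}\leq C\mu$. Hence the remaining decreases $\delta_k$ sum to at most $C\mu$. A step that is not large satisfies $\alpha_k^2\leq C\mu\alpha_kG_k\leq C\mu\delta_k$. The squares of these step sizes therefore sum to at most $C\mu^2$, and the Cauchy--Schwarz inequality gives (i).

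(ii) If $q=\infty$, the claim follows from (i), because $\mu\sqrt{\abs J}\leq1+\mu^2\abs J$. Let $q<\infty$. Write $B_k=B_{t_k}(x^k)$ and $B_k^+=B_{t_k}(x^{k+1})$. Decreasing $c_0$ does not affect the other constants in Lemma \ref{lem:admissible}. By Lemma \ref{lem:basic}(iv) and \eqref{eq:tlarge}, we may thus fix $c_0$ and $\mu_0$ at the outset so small that every step that is not large has
\begin{equation}\label{eq:BG}
B_k<1,\qquad B_k^{q/2}\leq C(G_k+\mu^p).
\end{equation}
We also require $2\mu_0^p/c_1\leq c_0$. Call a step \emph{small} if $G_k\leq2\mu^p/c_1$, and \emph{medium} if it is neither small nor large. By \eqref{eq:tlarge},
\begin{equation}\label{eq:small}
\sum_{k\text{ small}}\alpha_k\leq C\mu^{p+1}\abs J .
\end{equation}

It remains to treat the medium steps. From $B_t=t(E_t-h)$ and $h(x^k)-h(x^{k+1})\leq\alpha_kh(x^k)$ we obtain
\begin{equation}\label{eq:Bchange}
B_k^+-B_k\leq t_k\big(\alpha_kh(x^k)-\delta_k\big)\leq t_k\alpha_k\big(\mu^p-c_1\min\{G_k,1\}\big).
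\end{equation}
Define
\[
\chi(b):=\int_0^{\min\{b,1\}}\frac{da}{\mu^p+a^{q/2}},\qquad\Psi_t(x):=\frac{\chi(B_t(x))}{t}.
\]
Young's inequality gives $\mu\sqrt a\leq\mu^p+a^{q/2}$. Hence $\chi'(b)\leq1/(\mu\sqrt b)$ for $0<b<1$, and $0\leq\chi\leq2/\mu$. By \eqref{eq:tlarge}, $\Psi_{t_{k_0}}(x^{k_0})\leq C$. There are four ways in which $\Psi$ changes.
\begin{itemize}
\item In a small step, \eqref{eq:Bchange} and $\chi'\leq\mu^{-p}$ show that $\Psi$ increases by at most $\alpha_k$.
\item In a large step, \eqref{eq:Bchange} shows that $\Psi$ does not increase.
\item In a medium step, \eqref{eq:Bchange} gives $B_k-B_k^+\geq c_1t_k\alpha_kG_k/2$. By \eqref{eq:BG}, $B_k<1$ and $\mu^p+B_k^{q/2}\leq CG_k$. Hence $\Psi$ decreases by at least
\[
\frac{B_k-B_k^+}{t_k(\mu^p+B_k^{q/2})}\geq c\alpha_k .
\]
\item Between steps, $t$ increases while $x$ is fixed. We have $\partial_tB_t=(\inner{\1,v}-m)/t$, so \eqref{eq:compare} gives $\abs{\partial_tB_t}\leq C\sqrt{B_t}/t$ where $B_t\leq1$. Where $B_t>1$, $\chi(B_t)$ is constant. The locally Lipschitz function $t\mapsto\Psi_t(x)$ therefore has derivative at most $C/(\mu t^2)$ almost everywhere. As the schedule is nondecreasing, all updates together increase $\Psi$ by at most
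\[
\int_{t_{k_0}}^\infty\frac{C\,dt}{\mu t^2}=\frac{C}{\mu t_{k_0}}\leq C .
\]
\end{itemize}
Since $\Psi\geq0$, we conclude that $c\sum_{k\text{ medium}}\alpha_k\leq C+\sum_{k\text{ small}}\alpha_k$. Together with \eqref{eq:small}, this proves (ii).
\end{proof}

\subsection{Proofs of Theorems \ref{th:lower} and \ref{th:anytime}}

We first show that $h$ has order at least $\mu^p$ when the error passes the scale $\mu$. Let $c_2$ be the constant in $(\mathrm T_p)$, and put
\[
\Lambda:=1+\max_{x\in\setX}\abs{\ell(x)}/c_2,\qquad w:=\ell+\Lambda h .
\]
The function $w$ is affine, and $R\leq w\leq\Lambda R$ on $\setC$. Decrease $\mu_0$ so that $\mu_0<\min\{c_0,c_2,w(x^0)\}$.

\begin{lemma}\label{lem:height}
Assume $(\mathrm T_p)$. There is $c_3\in(0,1]$ such that, if $\mu\leq\mu_0$ and a step of an admissible run has $w(x^j)>\mu\geq w(x^{j+1})$, then $h(x^{j+1})\geq c_3\mu^p$.
\end{lemma}
\begin{proof}
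Since $w$ is affine, $w(s^j)\leq\mu<c_2$. By the choice of $\Lambda$, either of $h(s^j)\geq c_2$ and $\ell(s^j)\geq c_2$ would imply $w(s^j)\geq c_2$. So $(\mathrm T_p)$ gives $h(x^j)\geq c_2\ell(x^j)^p$. From $w(x^j)>\mu$ we get $\ell(x^j)>\mu/2$ or $h(x^j)>\mu/(2\Lambda)$. In both cases $h(x^j)\geq c\mu^p$. Now apply Lemma \ref{lem:admissible}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\Gamma>\Lambda$ be a constant to be chosen, and define $\mu$ by $c_3\mu^p=\Gamma\eps$. Suppose that $\eps$ is small enough that $\mu\leq\mu_0$. Then
\[
w(x^N)\leq\Lambda\eps\leq\mu^p\leq\mu<w(x^0).
\]
Let $j<N$ be the last index up to $N$ with $w(x^j)>\mu$. We have $R(x^k)\leq\mu$ for $j<k\leq N$, and Lemma \ref{lem:height} gives $h(x^{j+1})\geq\Gamma\eps$.

Let $i$ be the last index up to $N$ with $h(x^i)\geq\Gamma\eps$. Since $h(x^N)\leq\eps$, we have $j<i<N$. For $k\in J:=\{i+1,\ldots,N-1\}$ we have $h(x^k)<\Gamma\eps\leq\mu^p$, so Proposition \ref{prop:travel}(ii) applies to $J$. By Lemma \ref{lem:admissible}(iii),
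\[
\eps\geq h(x^N)\geq\Gamma\eps\,\exp\Big(-C\alpha_i-C\sum_{k\in J}\alpha_k\Big).
\]
It follows that $\log\Gamma\leq C_*(1+\mu^{p+1}N)$, where $C_*$ does not depend on $\Gamma$. Choose $\Gamma$ with $\log\Gamma\geq2C_*$. Then
\[
N\geq\mu^{-(p+1)}=\big(c_3/(\Gamma\eps)\big)^{1+1/p},
\]
and $1+1/p=2-1/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:anytime}]
Suppose that $R(x^k)\leq a/\sqrt k$ for some $a>0$ and all large $k$. Then there is a last index $j$ with $w(x^j)>\mu_0$. Lemma \ref{lem:height} gives $h(x^{j+1})>0$, and Lemma \ref{lem:admissible}(iii) applies to every later step.

For large $i$, apply Proposition \ref{prop:travel}(i) to $J=\{2^i,\ldots,2^{i+1}-1\}$ with $\mu=a2^{-i/2}$. Summing over these blocks and using $\sum_k\delta_k\leq C$ gives $\sum_{k<2^i}\alpha_k\leq K+Cai$, where $K$ may depend on the run and on $a$. Hence, for some $K'>0$ and all large $i$,
\[
K'\exp(-Cai)\leq h(x^{2^i})\leq a2^{-i/2}.
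\]
Letting $i\to\infty$ gives $a\geq(\log2)/(2C)$, with $C$ independent of the run.
\end{proof}

\section{Application to Semidefinite Programming}\label{sec:sdp}

We return to \eqref{eq:MC}, with $\rho\geq n$ and any strictly feasible starting point. The atoms are $0$ and the matrices $zz^\top$ with $\norm z^2=\rho$. We call the relaxation \emph{inexact} if it has no rank-one solution. For a graph, this means that the relaxation strictly overestimates the maximum cut. The \emph{corona} of a graph is obtained by attaching one new leaf to each vertex.

\begin{theorem}\label{th:maxcut}
Let $\bC$ be symmetric with positive diagonal, and fix $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\rho=n$ and the relaxation is inexact, every $\kappa$-paced run needs $\Omega(\eps^{-2})$ steps to reach an $\eps$-solution. The schedule of \cite{DISS} needs $\Theta(\eps^{-2})$ steps with either step rule.
\item[(b)] If $\rho>n$, Algorithm \ref{alg} with $q=2$ finds an $O(\eps)$-solution with $O(\eps^{-3/2})$ LMO calls.
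\end{enumerate}
Furthermore, there is a Lebesgue null set $\mathcal N$ of symmetric $n\times n$ matrices with the following property. Suppose that either
\begin{itemize}
\item $4\bC$ is the Laplacian of the corona of a graph without isolated vertices, or
\item $\bC\notin\mathcal N$ and there is a solution of rank $r$ with $(r+1)(r+2)/2\leq n$.
\end{itemize}
Then the following statements hold as well.
\begin{enumerate}
\item[(c)] If $\rho=n$ and the relaxation is inexact, every analytic run needs $\Omega(\eps^{-2})$ steps.
\item[(d)] If $\rho>n$, every analytic or $\kappa$-paced run needs $\Omega(\eps^{-3/2})$ steps, and no infinite run of either kind has error $o(k^{-1/2})$.
\end{enumerate}
\end{theorem}

All four statements apply, for example, to the corona of a triangle, which has six vertices. The rank restriction excludes only the largest rank allowed by the bound $r(r+1)/2\leq n$ of \cite{Pataki}.

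In this section, multipliers refer to the unscaled constraints $\scrP(\bX)=\1-\diag\bX$.

\subsection{The dual function and proofs of (a) and (b)}

Let $\bar y$ minimize $\inner{\1,y}$ subject to $\Diag y\succeq\bC$, and put $\bZ=\Diag\bar y-\bC$. Then $\bar y_i\geq C_{ii}>0$. By semidefinite duality, $\Opt=-\inner{\1,\bar y}$, and the solutions are the matrices $\bX^*\succeq0$ with unit diagonal and $\bZ\bX^*=0$. Write one of them as $\bX^*=\bV\bV^\top$, where $\bV\in\R^{n\times r}$ has rank $r$ and unit rows $v_1^\top,\ldots,v_n^\top$.

For $y\geq0$, define
\[
\lambda(y):=\max\{0,\lambda_{\max}(\bC-\Diag y)\},\qquad y':=y+\lambda(y)\1,\qquad\bZ':=\Diag y'-\bC\succeq0 .
\]
The minimum of $L(\cdot,y)$ over $\setX_\rho$ is $-\inner{\1,y}-\rho\lambda(y)$. Hence
\begin{equation}\label{eq:DMC}
D(y)=\inner{\1,y'-\bar y}+(\rho-n)\lambda(y),
\end{equation}
and both terms are nonnegative. Since $\bZ\bV=0$, we have $\bZ'\bV=\Diag(y'-\bar y)\bV$. As the rows of $\bV$ are unit vectors,
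\begin{equation}\label{eq:growthMC}
\norm{y'-\bar y}^2=\norm{\bZ'\bV}_F^2\leq\lambda_{\max}(\bZ')\tr(\bV^\top\bZ'\bV)=\lambda_{\max}(\bZ')\inner{\1,y'-\bar y}.
\end{equation}
In particular, $\bar y$ is unique.

Let $\rho>n$ and take $y^*=\bar y$. Near $\bar y$, \eqref{eq:DMC} and \eqref{eq:growthMC} give
\[
D(y)\geq c\norm{y'-\bar y}^2+(\rho-n)\lambda(y)\geq c\norm{y-\bar y}^2 .
\]
Thus $(\mathrm G_2)$ holds, and Theorem \ref{th:upper} proves (b). Condition $(\mathrm N^+)$ holds too, because $\bar y$ is the only dual solution and no atom has trace $n$.

Let $\rho=n$. By \eqref{eq:DMC}, \eqref{eq:growthMC} and the singularity of $\bZ$, the dual solutions are exactly the vectors $\bar y-\lambda\1$ with $0\leq\lambda\leq\min_i\bar y_i$. For these,
\begin{equation}\label{eq:LMC}
L(\bX,\bar y-\lambda\1)-\Opt=\inner{\bZ,\bX}+\lambda(n-\tr\bX).
\end{equation}
Choose $y^*=\bar y-\lambda\1$ with $\lambda=\frac12\min_i\bar y_i$. On $\setC$ we then have $h\geq\lambda\inner{\1,\scrP(\bX)}\geq c\,\ell$, so $(\mathrm T_1)$ holds. Inexactness gives $(\mathrm N)$. Statement (a) follows from Theorem \ref{th:lower} with $q=\infty$, Proposition \ref{prop:paced} and Remark \ref{rem:original}.

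\subsection{The two families of instances}

\paragraph{Coronas}
Let $i'$ be the leaf attached to the vertex $i$. Let $\bar y^0$ and $\bZ^0$ belong to the original graph, with $\bZ^0$ padded by zeros. For the corona,
\begin{equation}\label{eq:corona}
\bar y_i=\bar y^0_i+\tfrac12>\tfrac12,\qquad\bar y_{i'}=\tfrac12,\qquad\bZ=\bZ^0+\tfrac14\sum_i(e_i+e_{i'})(e_i+e_{i'})^\top .
\end{equation}
Indeed, this $\bZ$ equals $\Diag\bar y-\bC$ and is positive semidefinite. It annihilates the matrix obtained from a solution for the original graph by setting $v_{i'}=-v_i$, which proves optimality. Every $z\in\ker\bZ$ has $z_{i'}=-z_i$, and the corona is inexact exactly when the original graph is.

\paragraph{Generic costs}
Define the subspace
\[
\mathcal U:=\{\diag\bW\mid\bW=\bW^\top,\ \bZ\bW=0\}\subseteq\R^n .
\]
The next lemma is a dimension count of the kind used in \cite{AHO}.

\begin{lemma}\label{lem:generic}
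There is a null set $\mathcal N$ such that, if $\bC\notin\mathcal N$ and $\bX^*$ is a solution of rank $r$ with $(r+1)(r+2)/2\leq n$, then:
\begin{enumerate}
\item[(i)] $\ker\bZ$ is the range of $\bV$, and hence $\mathcal U=\{(v_i^\top\bW v_i)_i\mid\bW=\bW^\top\in\R^{r\times r}\}$;
\item[(ii)] any $r$ of the $v_i$ are linearly independent, and so are any $r(r+1)/2$ of the $v_iv_i^\top$;
\item[(iii)] the entries of $\bar y$ are distinct;
\item[(iv)] there are no $\lambda\in\R$ and $\pi\in\mathcal U$ with $(\bar y_i-\lambda)\pi_i=1$ for $n-r+1$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $r$. Consider all triples $(\bar y,\bX^*,\bZ)$ in which $\bar y\in\R^n$, the matrix $\bX^*\succeq0$ has unit diagonal and rank $r$, and $\bZ\succeq0$ satisfies $\bZ\bX^*=0$. They form a semialgebraic set of dimension
\[
n+\Big(n(r-1)-\frac{r(r-1)}2\Big)+\frac{(n-r)(n-r+1)}2=\frac{n(n+1)}2 .
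\]
We check that the triples violating one of the properties form a semialgebraic subset of smaller dimension. Failure of (i) lowers the rank of $\bZ$. Property (ii) always holds if $r=1$. If $r\geq2$, it fails only where one of finitely many determinants vanishes, and none of these vanishes identically on the connected product of spheres containing $(v_1,\ldots,v_n)$. Failure of (iii) confines $\bar y$ to finitely many hyperplanes.

Finally, fix $\bX^*$ and assume (i). If (iv) fails, then $n-r+1$ coordinates of $\bar y$ have the form $\lambda+1/\pi_i$. Such vectors form a set of dimension at most $1+r(r+1)/2<n-r+1$.

The image of the exceptional triples under $(\bar y,\bX^*,\bZ)\mapsto\Diag\bar y-\bZ$ is therefore a null set. Let $\mathcal N$ be the union of these images over $r$.
\end{proof}

\subsection{Proofs of (c) and (d)}

\begin{proof}[Proof of (c)]
It remains to verify $(\mathrm N^+)$ for $\rho=n$. Suppose that the atom $s$ and the dual solution $\bar y-\lambda\1$ violate it. By \eqref{eq:LMC}, $\bZ s=0$. Also $s_{ii}=1$ whenever $\bar y_i>\lambda$. We show that $s$ has unit diagonal, which contradicts inexactness.

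This is immediate if $\lambda<\min_i\bar y_i$. Otherwise $\lambda>0$, so $\tr s=n$ by \eqref{eq:LMC}. In the generic case only one index has $\bar y_i=\lambda$, and the trace determines that diagonal entry. For a corona, only the new leaves have $\bar y_i=\lambda$, and $s_{i'i'}=s_{ii}=1$ by \eqref{eq:corona}.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\rho>n$, so that $y^*=\bar y$ and $h(\bX)=\inner{\bZ,\bX}$. We have verified $(\mathrm G_2)$ and $(\mathrm N^+)$. By Theorems \ref{th:lower} and \ref{th:anytime}, it suffices to prove $(\mathrm T_2)$.

Suppose that it fails. Then there are $\bX^j\in\setC$, $t_j\geq1$ and oracle answers $s^j$ such that, with $\ell_j=\ell(\bX^j)$,
\[
h(\bX^j)/\ell_j^2\to0,\qquad h(s^j)\to0,\qquad\limsup_j\ell(s^j)\leq0 .
\]
Since $\ell(0)>0$, for large $j$ we have $s^j=z^j(z^j)^\top$ with $\norm{z^j}^2=\rho$. Put $y_i^j=1/(t_j\scrP_i(\bX^j))$. By optimality of $s^j$,
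\begin{equation}\label{eq:eigen}
(\bC-\Diag y^j)z^j=\lambda_jz^j,\qquad\lambda_j=\lambda_{\max}(\bC-\Diag y^j)\in[0,\lambda_{\max}(\bC)].
\end{equation}
Pass to a subsequence along which $z^j\to z$, $\lambda_j\to\lambda$ and $\scrP(\bX^j)/\ell_j\to\pi$. Then $0\neq z\in\ker\bZ$, $\pi\geq0$ and $\inner{\bar y,\pi}=1$.

We first show that $\pi\in\mathcal U$. Let $\Pi$ be the orthogonal projector onto $\ker\bZ$. For $\bX\in\setX_\rho$ we have $\norm{(\mathbf I-\Pi)\bX^{1/2}}_F^2\leq Ch(\bX)$, and hence $\norm{\bX-\Pi\bX\Pi}_F\leq C\sqrt{h(\bX)}$. Consequently,
\[
\scrP(\bX^j)=\diag(\bX^*-\Pi\bX^j\Pi)+o(\ell_j).
\]
The first term on the right lies in $\mathcal U$, so $\pi\in\mathcal U$.

Let $S$ be the support of $z$. Since $\bC z=\bar y\circ z$, \eqref{eq:eigen} gives $y_i^j\to\bar y_i-\lambda$ for $i\in S$. The product $y_i^j\,\scrP_i(\bX^j)/\ell_j=1/(t_j\ell_j)$ does not depend on $i$. It therefore has a finite limit $\tau\geq0$, and
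\begin{equation}\label{eq:limit}
\bar y_i\geq\lambda\quad\text{and}\quad(\bar y_i-\lambda)\pi_i=\tau\qquad\text{for all }i\in S .
\end{equation}

\emph{Generic costs.} Lemma \ref{lem:generic}(i) and (ii) give $\abs S\geq n-r+1$. If $\tau>0$, then $\pi/\tau$ violates (iv). If $\tau=0$, then by (iii) the vector $\pi$ has at least $n-r\geq r(r+1)/2$ zero entries. By (i) and (ii), this forces $\pi=0$, a contradiction.

\emph{Coronas.} By \eqref{eq:corona}, $\pi_i=\pi_{i'}$ for all $i$, and $S$ contains a pair $\{i,i'\}$. As $\bar y_i>\bar y_{i'}=\frac12$, \eqref{eq:limit} forces $\tau=0$ and $\lambda\leq\frac12$. Choose an original vertex $k$ with $\pi_k=\pi_{k'}>0$. Since $\tau=0$, both $y_k^j$ and $y_{k'}^j$ tend to zero. The degree $d_k$ of $k$ in the corona is at least $2$. The Rayleigh quotient of $\bC-\Diag y^j$ at $e_k-e_{k'}$ gives, in the limit,
\[
\lambda\geq\frac{d_k+3}{8}\geq\frac58 ,
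\]
which is again a contradiction.
\end{proof}

\section{Conclusions}

For the problems and schedules considered here, the best exponent of the conditional gradient homotopy method is determined by the growth of the dual function. Any improvement over $\eps^{-2}$ requires a target accuracy fixed in advance. In the MaxCut relaxation, the tight trace bound creates a segment of dual solutions, whereas a looser bound gives quadratic dual growth. On the inexact instances of Theorem \ref{th:maxcut}(c) and (d), this changes the optimal exponent from $2$ to $3/2$.

We have not tracked the dependence of the constants on the dimension. The analysis does not cover inactive constraints, general cones or schedules that sometimes decrease $t$, and the lower bounds do not cover line search in runs that are not paced.

\end{document}
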